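# Sharp Regions for Full Steps in the Interior Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Setiono's interior proximal point algorithm takes regularized Newton steps on the logarithmic barrier function of a linear program, with nonincreasing proximal weights. For a fixed barrier parameter $\gamma$, he showed that the line search can be dropped within $\gamma/48$ of the minimum of the barrier function, provided the limiting weight is small. We show that the best possible bound is $(1-\log 2)\gamma$ and that the weights need not be small. This holds although the barrier function can rise by an arbitrarily large amount during the run, and it is false for weights that are not monotone. Allowing positive semidefinite matrices in place of scalar weights, we also find the exact thresholds, in function value and in Newton decrement, for constant, nonincreasing and arbitrary bounded regularization. Diagonal matrices suffice to show that all six thresholds are sharp.

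## 1 Introduction

The subject of this paper is the final phase of the Interior Proximal Point (IPP) algorithm of [Setiono, 1990]. In this phase the barrier parameter has stopped changing and full steps are taken. We determine how early the phase can begin.

The linear program is

$$\min_x\ cx\quad \text{subject to}\quad Ax=b,\ x\ge 0 \tag{1}$$

with $x\in\mathbb R^n$. Fix $\gamma>0$ and let

$$f(x):=\frac{cx}{\gamma}-\sum_{j=1}^n\log x_j. \tag{2}$$

We assume throughout that $f$ has a minimizer $x^*$ on $\{x\mid Ax=b,\ x>0\}$. The distance from $x^*$ is measured by the gap or by the Newton decrement,

$$\Delta(x):=f(x)-f(x^*),\qquad \delta(x):=\max\{\nabla f(x)h\mid Ah=0,\ \langle h,\nabla^2f(x)h\rangle\le1\}.$$

IPP adds $(\alpha^k/\gamma)I$ to the Hessian of $f$ at iteration $k$, where $\alpha^0\ge\alpha^1\ge\cdots$. Lemma 9 of [Setiono, 1990] states that the full step is strictly feasible when $\Delta\le1/48$. Theorem 10 of that report gives linear convergence of the full steps if the limiting weight is also below a bound that depends on the data.

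We replace $1/48$ by $1-\log2$, which is about 14.7 times larger, and we remove the bound on the weights. No larger constant is possible.

More generally, we add a positive semidefinite matrix $Q_k$ to the Hessian. This includes diagonal regularization that changes between iterations, an idea used in [Altman & Gondzio, 1999]. Let $t_*=0.68380\ldots$ and $\delta_*=0.59362\ldots$ be the roots in $(0,1)$ of

$$t+t^2+\log(1-t)=0,\qquad -\delta-\log(1-\delta)=1-\log2 .$$

Table 1 contains our results. If $\Delta(x^0)$ or $\delta(x^0)$ is below the listed value, then full steps stay strictly feasible and converge linearly, for every linear program and every sequence in the class. If any entry is increased, there is an example in which a full step leaves the feasible region.

| Sequence $Q_k$ | Threshold for $\Delta(x^0)$ | Threshold for $\delta(x^0)$ |
|---|---|---|
| constant | $1-\log2=0.3068\ldots$ | $1$ |
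| nonincreasing | $1-\log2=0.3068\ldots$ | $\delta_*=0.5936\ldots$ |
| arbitrary, bounded | $t_*-\log(1+t_*)=0.1627\ldots$ | $t_*^2=0.4675\ldots$ |

Table 1: **Exact thresholds for full steps**

The entries $1-\log 2$ and $1$ are sharp already for scalar weights. The examples for the other three entries use diagonal matrices.

The closest earlier result concerns $Q_k=0$. In that case a full step at least squares the decrement, so $\delta(x^0)<1$ suffices [Roos & Vial, 1992]. Our proof of the first row extends that argument. For self-concordant functions, the basic estimates are in [Nesterov, 2004], and the worst case of one unregularized Newton step is determined in [Hildebrand, 2021]. Convergence in the third row follows readily from the basic estimates, and $t_*$ is the constant $0.68$ of [Boyd & Vandenberghe, 2004, Section 9.6]. The new part of that row is its sharpness.

Other analyses of regularized methods control the step or the weight. They use neighborhoods of a central path [Friedlander & Orban, 2012], weights tied to the barrier parameter [Pougkakiotis & Gondzio, 2021], inner iterations with a fixed proximal center [Cipolla & Gondzio, 2022; Laude, 2026], or a line search [Hamad & Hinder, 2026]. We know of no earlier exact threshold for full steps under changing regularization.

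The second row covers IPP and takes most of the work. Neither $\{\Delta<1-\log2\}$ nor $\{\delta<1\}$ is invariant for this class. A step can bring one variable arbitrarily close to zero. With unrestricted regularization, the resulting excess in $f$ can be passed to another variable, which then becomes negative. We show that monotonicity prevents this: a direction that was lightly penalized in one step remains lightly penalized in every later step.

Section 2 states the algorithm. Section 3 proves convergence below the thresholds, Section 4 gives the examples above them, and Section 5 is a summary.

## 2 Statement of the algorithm

**Algorithm FS (IPP with full steps):**

- Initialization

  Take $x^0>0$ with $Ax^0=b$ and a bounded sequence of symmetric positive semidefinite matrices $Q_k$.

- Iterations

  1. With $X_k:=diag(x^k)$, let $p^k$ solve
  $$\min_p\ \nabla f(x^k)p+\tfrac12\langle p,(X_k^{-2}+Q_k)p\rangle\quad\text{subject to}\quad Ap=0. \tag{3}$$
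  2. Set $x^{k+1}:=x^k+p^k$. The algorithm can continue only if $x^{k+1}>0$.

We call the sequence nonincreasing if every $Q_k-Q_{k+1}$ is positive semidefinite. Nondecreasing sequences are defined in the same way.

A positive diagonal change of variables preserves $\Delta$, $\delta$ and the three classes in Table 1. In Section 3 we may therefore assume that $x^*=e$, the vector of ones. Then $c/\gamma-e$ is orthogonal to the null space of $A$, so that

$$\Delta(x)=\sum_{j=1}^n\psi(x_j),\qquad \psi(z):=z-1-\log z. \tag{4}$$

For a step $p$ taken from $x$ with the matrix $Q$, we write

$$y_j:=p_j/x_j,\qquad q:=\langle p,Qp\rangle,\qquad m_j:=y_j(1-x_j-y_j).$$

A superscript on these quantities gives the iteration. The optimality condition for (3) is

$$\sum_{j=1}^n(1-x_j-y_j)\frac{h_j}{x_j}=\langle p,Qh\rangle\qquad\text{whenever }Ah=0. \tag{5}$$

## 3 Convergence of FS

We first collect some facts about the functions

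$$\omega(a):=\psi(1+a),\qquad \chi(y):=y^2-y+\log(1+y),\qquad \kappa(y):=0.6y^2-0.6y+\log(1+0.6y).$$

Note that $\omega(1)=1-\log2$ and $\chi(-t_*)=0$. Every numerical bound below comes from evaluating an elementary function at a stated point.

**Lemma 1**

*(a) The ratio $\psi(1+r)/r^2$ is decreasing and equals $1/2$ at $r=0$. The ratios $\chi(y)/y^2$ and $\kappa(y)/y^2$ are increasing and equal $0.5$ and $0.42$ at $y=0$. For a positive vector $x$ of any dimension, $\sum_j\psi(x_j)\ge\omega(\|e-x\|)$.*

*(b) $\chi(y)\ge0.001y^2$ for $y\ge-0.683$, and $\chi(-a)\ge0.22\,\omega(a)$ for $0\le a\le0.63$.*

*(c) The functions $\kappa(-a)-0.009a^2$ and $\kappa(-a)-u\,\omega(a)$, where $0\le u\le0.14$, are increasing for $0\le a\le1.1$.*

**Proof**

(a) We have $\psi(1+r)/r^2=\int_0^1 s(1+rs)^{-1}ds$. Also $\chi(y)=y^2-\psi(1+y)$ and $\kappa(y)=0.6y^2-\psi(1+0.6y)$. If $R=\|e-x\|>0$, then $\psi(x_j)\ge(x_j-1)^2\omega(R)/R^2$, and we sum over $j$.

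(b) The first claim follows from (a) and $\chi(-0.683)>0.0006$. The derivative of $\chi(-a)-0.22\omega(a)$ has the sign of $0.78-0.78a-2a^2$, so this function first rises and then falls. It is zero at $0$ and exceeds $0.001$ at $0.63$.

(c) The derivative of $\kappa(-a)$ is $a\,(1.2-0.36/(1-0.6a))\ge0.141a$, while $\omega'(a)\le a$. □

**Lemma 2** *Let $C\ge3$, $y\ge-0.683$ and $w\in\mathbb R$. With $w_\pm:=\max(\pm w,0)$,*

$$\frac{y(y^2-w)}{1+y}\le C\chi(y)+\frac32w_+^2+\frac{w_-^2}{2C}.$$

**Proof**

If $y\ge0$, the left side is at most $y^3/(1+y)+Cy^2/2+w_-^2/(2C)$. The claim then follows from

$$\chi(y)-\frac{y^2}2=\int_0^y\frac{s^2}{1+s}\,ds\ge\frac{y^3}{3(1+y)}.$$

If $y=-a<0$, the left side is at most

$$\frac{aw_+-a^3}{1-a}\le\frac32w_+^2+\frac{a^2\,(1-6a(1-a))}{6(1-a)^2}.$$

For $1/4\le a\le0.683$ the last term is negative, while $\chi(-a)\ge0$. For $a\le1/4$ it is at most $a^2/3$. This is at most $\chi(-a)$, by Lemma 1(a) and $16\chi(-1/4)>0.39$. □

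The next lemma describes a single step.

**Lemma 3** *For a step from $x>0$ to $x^+=x+p$, we have*

$$\sum_jm_j=q\ge0,\qquad \|y\|^2+q\le\delta(x)^2\le\|e-x\|^2,\qquad 2y_j\ge1-x_j-\|e-x\|, \tag{6}$$

$$\kappa(y_j)+0.6m_j\le\psi(x_j)\qquad\text{if }y_j>-5/3. \tag{7}$$

*If $x^+>0$, then also*

$$\psi(x_j^+)=\psi(x_j)-m_j-\chi(y_j),\qquad \Delta(x^+)=\Delta(x)-q-\sum_j\chi(y_j), \tag{8}$$

$$\sum_j(1-x_j^+)\frac{h_j}{x_j^+}=\sum_jy_j^2\frac{h_j}{x_j^+}+\langle p,Qh\rangle\qquad\text{whenever }Ah=0. \tag{9}$$

**Proof**

Taking $h=p$ in (5) gives $\sum_j m_j=q$. Hence $\|y\|^2+q=\langle e-x,y\rangle\le\delta(x)\|y\|$. Also $\delta(x)\le\|e-x\|$ by the Cauchy–Schwarz inequality. Since $q\ge0$, the vector $y$ lies in the ball with center $(e-x)/2$ and radius $\|e-x\|/2$. These facts give (6).

Inequality (7) says that $\psi(x_j+0.6p_j)\ge0$, and (8) follows by substituting $x_j^+=x_j(1+y_j)$. For (9), use (5) and the identity $1-x_j^+=y_j^2+(1+y_j)(1-x_j-y_j)$. □

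Each convergence theorem will be reduced to the following criterion.

**Lemma 4** *Suppose that for some $r<1$ and $C<\infty$,*

$$y_j^k\ge-r\ \text{ for all }j,k,\qquad\sum_k\|y^k\|^2\le C. \tag{10}$$

*Then the iterates are positive, $\Delta(x^k)-\Delta(x^0)$ is bounded above in terms of $r$ and $C$, and $x^k\to x^*$. With $x^*=e$ and $\nu:=\limsup\|Q_k\|$,*

$$\|x^{k+1}-e\|\le\Big(\frac{\nu}{1+\nu}+o(1)\Big)\|x^k-e\|.$$

**Proof**

The ratio $\chi(y)/y^2$ is bounded below for $y\ge-r$, so (8) gives the bound on $\Delta$. The iterates therefore lie in a compact subset of the positive orthant, and $p^k\to0$. The $Q_k$ are bounded, so by (5) every accumulation point is stationary and equals $e$.

Let $\tilde Q_k$ be the operator that the quadratic form of $Q_k$ induces on the null space of $A$. Expanding (5) at $e$ gives

$$x^{k+1}-e=(I+\tilde Q_k)^{-1}\tilde Q_k(x^k-e)+O(\|x^k-e\|^2),$$

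and the rate follows. □

We can now prove convergence in the first and third rows of Table 1. To pass from the decrement to the gap, we use Theorem 4.1.13 of [Nesterov, 2004], which gives

$$\Delta(x)\le\psi(1-\delta(x))\qquad\text{if }\delta(x)<1. \tag{11}$$

We also use the identity

$$\psi(1-t^2)=\omega(t)-\chi(-t). \tag{12}$$

**Theorem 5** *Let the $Q_k$ be constant, or nondecreasing and bounded. If $\delta(x^0)<1$ or $\Delta(x^0)<1-\log2$, then the iterates of FS are positive and converge linearly to $x^*$.*

**Proof**

The second hypothesis implies the first, by Lemma 1(a) and (6). Let $\delta(x^0)\le r<1$ and put $\mu_k^2:=\|y^k\|^2+q^k$, so that $\mu_0\le r$.

If $\mu_k\le r$, then $x^{k+1}>0$. Equations (5) and (9) with $h=p^{k+1}$ give

$$\mu_{k+1}^2=\sum_j(y^k_j)^2y_j^{k+1}+\langle p^k,Q_kp^{k+1}\rangle\le\Big(\sum_j(y_j^k)^4+q^k\Big)^{1/2}\mu_{k+1}.$$

Here we used $\langle p^{k+1},Q_kp^{k+1}\rangle\le q^{k+1}$. Thus $\mu_{k+1}^2\le\mu_k^2-(1-r^2)\|y^k\|^2$, and (10) holds with $C=1/(1-r^2)$. □

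**Theorem 6** *Let the $Q_k$ be bounded. If $\Delta(x^0)<\omega(t_*)$ or $\delta(x^0)<t_*^2$, then the iterates of FS are positive and converge linearly to $x^*$.*

**Proof**

By (11) and (12), the second hypothesis implies the first. Let $\Delta(x^0)\le\omega(r)$ with $0<r<t_*$. Whenever $\Delta(x^k)\le\omega(r)$, we have $\|y^k\|\le r$. By (8), the step then lowers $\Delta$ by at least $\chi(-r)r^{-2}\|y^k\|^2$. Since $\chi(-r)>0$, induction gives (10). □

We turn to nonincreasing sequences. Call a step an *overshoot* if some $y_j<-0.683$. Any other step lowers $\Delta$ by at least $0.001\|y\|^2$.

We shall show that after an overshoot from a point with $\Delta<1-\log2$, the iterates return to a strictly lower level. In Lemmas 7 to 10 we number the iterations and variables so that the overshoot is step $0$ and occurs in variable $1$. A primed sum runs over $j\ge2$. Define

$$t:=-y_1^0,\qquad B:=t(1-t),\qquad z:=x_1^0,\qquad d:=z-1-t,$$

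$$V_k:={\sum}'\psi(x_j^k),\qquad D:=q^0+{\sum}'\chi(y_j^0),\qquad \sigma:=1-\log2-\Delta(x^0).$$

The standing assumptions in these four lemmas are that $\sigma>0$, $t>0.683$, and the $Q_k$ are nonincreasing.

**Lemma 7** *We have $x^1>0$, $2t<z<2$, $y_j^0\ge-0.683$ for $j\ge2$, and $D\ge q^0$. Moreover,*

$$V_0\le\frac{2-z}2-\sigma,\qquad V_1=V_0+td-D, \tag{13}$$

$$V_1+(2t-1)V_0+D\le B-\sigma. \tag{14}$$

**Proof**

By Lemma 1(a), $\|e-x^0\|<1$. Hence $z<2$, and (6) gives $\|y^0\|<1$ and $z>2t$.

Summing (7) gives $\sum_j\kappa(y_j^0)<0.307$. The terms are nonnegative and $\kappa(-0.683)>0.162$. So only one variable overshoots, and $D\ge q^0$ by Lemma 1(b).

By convexity, $V_0+\sigma=\psi(2)-\psi(z)\le(2-z)/2$. The formula for $V_1$ follows from (8), since ${\sum}'m_j^0=q^0-td$. The left side of (14) therefore equals $2tV_0+td$, which is at most $B-2t\sigma$. □

**Lemma 8** *If $x^k>0$, $x_1^k<1$ and $V_k\le0.22$, then $\|y^k\|<1.3$, $y_1^k>-0.41$, $y_j^k>-1.1$ for all $j$, and*

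$${\sum}'\kappa(y_j^k)+0.6q^k\le V_k+0.6m_1^k. \tag{15}$$

**Proof**

Since $\omega(0.82)>0.22$, the last $n-1$ components of $e-x^k$ have norm less than $0.82$. The first component lies in $(0,1)$. The bounds on $y^k$ follow from (6). Summing (7) over $j\ge2$ gives (15). □

A moderate overshoot is repaired by the next step, even if that step overshoots in another variable.

**Lemma 9** *If $t\le5/6$, then $y_j^1>-0.765$ for all $j$, and $\Delta(x^2)\le\Delta(x^0)-0.004$.*

**Proof**

We have $B<0.683\cdot0.317$, so $0.6B<0.13$. By (14), Lemma 8 applies with $k=1$. For $j\ge2$ let $a_j:=(y_j^1)_-$, and put

$$P:={\sum}'(y_j^1)_+^2,\qquad S:={\sum}'a_j^2,\qquad \epsilon:=t^2-y_1^1,\qquad Z:=\frac{t\epsilon}{1-t}.$$

Use $h=p^0$ in (5) at $x^1$ and in (9). Separating the first variable gives

$$Z={\sum}'\frac{y_j^0\,((y_j^0)^2-y_j^1)}{1+y_j^0}+q^0-\langle p^1,Q_1p^0\rangle.$$

Since the matrices are nonincreasing, $|\langle p^1,Q_1p^0\rangle|\le\sqrt{q^0q^1}\le q^0+q^1/4$. Lemma 2 now yields

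$$Z\le CD+\frac{q^1}4+\frac32P+\frac S{2C}\qquad\text{for every }C\ge3. \tag{16}$$

*1. Bounds on the $a_j$.* By Lemma 7, $|d|<1-t$. Since $1-x_1^1=t^2-(1-t)d$,

$$m_1^1=(t^2-\epsilon)(\epsilon-(1-t)d)\le BZ-tBd+\tfrac14(1-t)^4.$$

Insert this and (13) into (15). The result is

$${\sum}'\kappa(y_j^1)+0.6q^1+D-0.6BZ\le\frac{1-t}2+d\Big(t-\frac12-0.6tB\Big)+0.15(1-t)^4.$$

The coefficient of $d$ is positive, so we may replace $d$ by $1-t$. Next apply (16) with $C=7.5$, and use $\kappa(y)\ge0.42y^2$ for $y\ge0$. With $g(a):=\kappa(-a)-0.009a^2$, we obtain

$${\sum}'g(a_j)\le B-0.6B^2+0.15(1-t)^4.$$

The right side decreases with $t$. It is less than $0.19$ at $t=0.683$ and less than $0.167$ at $t=3/4$. The function $g$ is nonnegative and increasing on $[0,1.1]$, and

$$g(0.6)>0.12,\qquad g(0.71)>0.168,\qquad g(0.765)>0.1905.$$

Hence at most one $a_j$ exceeds $0.6$. All $a_j$ are less than $0.765$, and they are less than $0.71$ if $t\ge3/4$. In particular $x^2>0$.

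*2. The change in $\Delta$.* The function $\chi$ is convex on $[0,\infty)$ and nonnegative on $[-0.41,0]$. Its tangent at $t^2$ is negative on the latter interval. Therefore

$$\chi(y_1^1)\ge\chi(t^2)-\chi'(t^2)\epsilon=\chi(t^2)-\theta Z,\qquad\theta:=B\,\frac{1+2t^2}{1+t^2}.$$

The logarithmic derivative of $\theta$ with respect to $t$ is at most $(1-2t)/B+1<0$. At $t=0.683$ we have $\theta<0.2854$, so $\theta<2/7$ throughout. Apply (8) twice and then (16) with $C=7/2$. This gives

$$\Delta(x^2)\le\Delta(x^0)-G(t)+{\sum}'\ell(a_j),$$

where

$$G(t):=\chi(-t)+\chi(t^2)=t+t^4+\log\big((1-t)(1+t^2)\big),\qquad\ell(a):=\tfrac2{49}a^2-\chi(-a).$$

The ratio $\ell(a)/a^2$ is increasing, and

$$\ell(0.6)<0,\qquad \ell(0.71)<0.045,\qquad \ell(0.765)<0.122.$$

So ${\sum}'\ell(a_j)<0.122$, and the sum is less than $0.045$ if $t\ge3/4$.

The function $G$ is concave on $[0.683,5/6]$, because there $G''\le(12B^2-1)/(1-t)^2+2<0$. Its values satisfy

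$$G(0.683)>0.134,\qquad G(3/4)>0.126,\qquad G(5/6)>0.051.$$

Comparing these bounds on $[0.683,3/4]$ and on $[3/4,5/6]$ proves the lemma. □

After a deep overshoot, recovery can take arbitrarily many steps. We control these steps by testing (5) with the total displacement $x^k-x^0$.

**Lemma 10** *If $t>5/6$, there is a $K\le2+16\log(1/B)$ such that $y_j^k\ge-0.63$ for all $j$ and $1\le k<K$, and $\Delta(x^K)\le\Delta(x^0)-0.003$.*

**Proof**

Here $B<5/36$, $z>5/3$ and $V_0<1/6$. Write $\zeta_k:=x_1^k$, so that $2B<\zeta_1<1/3$. We follow the iteration as long as $\zeta_k\le0.53$. For such $k\ge1$ define

$$\beta_k:=\begin{cases}\zeta_ky_1^k/(z-\zeta_k)&\text{if }0\le y_1^k\le1-\zeta_k,\\0&\text{otherwise.}\end{cases}$$

Then $0\le\beta_k\le0.25/(5/3-0.53)<0.22$. Further, let

$$M_k^2:=\langle x^k-x^0,Q_k(x^k-x^0)\rangle,\qquad\lambda_k:=\frac23-\sum_{l=1}^{k-1}\beta_l,\qquad\eta_k:=\frac1{\min(k,16)},$$

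$$W_k:=V_k+\lambda_kV_0+\eta_kM_k^2.$$

We prove by induction that the iterates are positive, that each step multiplies $\zeta_k$ by at least $16/15$, and that

$$W_k\le(16/15)^{\max(k-16,0)}(B-\sigma). \tag{17}$$

For $k=1$, (17) follows from (14), because $M_1^2\le q^0\le D$.

Suppose the claims hold up to $x^k$, and that $\zeta_k\le0.53$. Then $B<0.265\,(15/16)^{k-1}$. Since $B<5/36$ and $0.265\,(15/16)^{14}<5/36$, the right side of (17) is at most $5/36-\sigma$, both for $k$ and for $k+1$. Also

$$\sum_{l=1}^{k-1}\beta_l\le\int_0^{0.53}\frac{ds}{z-s}<0.383.$$

Thus $\lambda_k>0.28$ and $\lambda_{k+1}>0$. In particular $V_k\le5/36$, and Lemma 8 applies. We drop the index $k$ in the next four steps.

*1. The test with $x-x^0$.* Put

$$\rho_j:=x_j^0/x_j,\qquad \Lambda:=\langle p,Q(x-x^0)\rangle,\qquad J:=(1-\zeta-y_1)\frac{z-\zeta}{\zeta}.$$

Then $|\Lambda|\le M\sqrt q$. Also $m_1\le\beta J$: equality holds if $0\le y_1\le1-\zeta$, and otherwise $m_1<0$.

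We use the identity

$$(1-x_j)(1-\rho_j)=\psi(x_j^0)-\psi(x_j)-\psi(\rho_j),$$

a case of the three-point identity of [Chen & Teboulle, 1993]. With it, (5) for $h=x-x^0$ becomes

$$J=V_0-V+{\sum}'\big[y_j(\rho_j-1)-\psi(\rho_j)\big]-\Lambda.$$

If $y_j<0$, maximizing over $\rho_j$ shows that the bracket is at most $N_j:=\omega(-y_j)$.

Since $\psi(1.7)>1/6$ and $\psi(0.56)>5/36$, we have $\rho_j<1.7/0.56<3.04$ for $j\ge2$. Lemma 1(a) and $\psi(3.04)>2.04^2/5$ give $\psi(\rho_j)\ge(\rho_j-1)^2/5$. So if $y_j\ge0$, the bracket is at most $N_j:=\frac54y_j^2$. With $N:={\sum}'N_j$,

$$J\le V_0-V+N-\Lambda. \tag{18}$$

*2. No other variable overshoots.* Let $u:=0.6\beta\le0.132$. We have $u|\Lambda|\le0.3q+0.015M^2$. Combining (15) and (18) gives

$${\sum}'\big[\kappa(y_j)-uN_j\big]+0.3q\le(1-u)V+0.132V_0+0.015M^2\le(1-u)W. \tag{19}$$

Every bracket is nonnegative, by Lemma 1(a) and (c). If $y_j\le-0.63$, its bracket is at least

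$$\kappa(-0.63)-u\,\omega(0.63)>0.141-0.142u>(1-u)\tfrac5{36}.$$

This contradicts (19). Hence $y_j>-0.63$ for $j\ge2$.

*3. The first variable grows.* For $-0.63\le y_j<0$ we have $\kappa(y_j)\ge0.35y_j^2$ and $N_j\le y_j^2/2$. For $y_j\ge0$ we have $\kappa(y_j)\ge0.42y_j^2$. In both cases $\kappa(y_j)\ge N_j/3$. Therefore (19) gives

$$0.2N+0.3q\le V+0.132V_0+0.015M^2.$$

Using $|\Lambda|\le1.5q+M^2/6$ in (18), we get

$$J\le4V+1.66V_0+0.25M^2\le6W\le5/6.$$

It follows that

$$y_1=1-\zeta-\frac{\zeta J}{z-\zeta}\ge0.47-\frac56\cdot\frac{0.53}{5/3-0.53}>\frac1{15}.$$

Thus $x^{k+1}>0$ and $\zeta_{k+1}\ge(16/15)\zeta_k$.

*4. The bound on $W_{k+1}$.* Lemma 1(a) and (b) give $\beta N_j\le\chi(y_j)$. By (8) and (18),

$$V_{k+1}=V+m_1-q-{\sum}'\chi(y_j)\le V+\beta V_0-\beta\Lambda-q.$$

Since the matrices are nonincreasing, $M_{k+1}^2\le M^2+2\Lambda+q$. Write $\eta':=\eta_{k+1}$. As $0\le\beta\le4\eta'$, we have $|2\eta'-\beta|\le2\eta'$. Hence

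$$\begin{aligned}W_{k+1}&\le V+\lambda_kV_0+\eta'M^2+2\eta'M\sqrt q-(1-\eta')q\\&\le V+\lambda_kV_0+\frac{\eta'}{1-\eta'}M^2.\end{aligned}$$

The last coefficient equals $\eta_k$ if $k<16$, and $(16/15)\eta_k$ otherwise. This completes the induction.

Let $K$ be the first index $k\ge1$ with $\zeta_k>0.53$. The growth of $\zeta_k$ gives the stated bound on $K$. By Lemma 8, $\zeta_K<1.22$, so $\psi(\zeta_K)<\psi(0.53)<0.1649$. Finally $V_K\le W_K\le5/36-\sigma$, and therefore

$$\Delta(x^K)<0.3038-\sigma<\Delta(x^0)-0.003.$$

□

The main theorem follows.

**Theorem 11** *Let the $Q_k$ be nonincreasing. If $\Delta(x^0)<1-\log2$ or $\delta(x^0)<\delta_*$, then the iterates of FS are positive and converge linearly to $x^*$. In particular, this holds for IPP with fixed $\gamma$, full steps and any weights $\alpha^0\ge\alpha^1\ge\cdots\ge0$.*

**Proof**

By (11), the second hypothesis implies the first. Let $\Delta(x^0)\le\omega(r)$ with $0.765\le r<1$.

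Divide the run into blocks. A block is either one step that is not an overshoot, or an overshoot together with the steps supplied by Lemma 9 or Lemma 10. No block increases $\Delta$. Hence every block starts with $\Delta\le\omega(r)$, and its first step has $\|y\|\le r$. It follows that $y_j^k\ge-r$ throughout.

A block of the first kind lowers $\Delta$ by at least $0.001\|y\|^2$. A block of the second kind lowers it by at least $0.003$, so there are at most $102$ of these. Since $t\le r$, their lengths are bounded in terms of $r$, and their steps have $\|y\|<1.3$. Thus (10) holds with $C$ depending only on $r$, and Lemma 4 applies. □

The constants in these proofs do not depend on the dimension. This gives an extension to convex quadratic programs.

**Corollary 12** *Replace $cx$ in (2) by $cx+\frac12\|Hx\|^2$, and replace $X_k^{-2}$ in (3) by $\nabla^2f(x^k)$. Under the hypotheses of Theorem 5, 6 or 11, the iterates are positive and converge to $x^*$.*

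**Proof**

After rescaling the variables and $H$, we have $\Delta(x)=\sum_j\psi(x_j)+\frac12\|H(x-e)\|^2$. For each row $H_i$, introduce $N$ new variables, all constrained to equal $1+H_i(x-e)/\sqrt N$. Take the sum of all variables as the objective, take $\gamma=1$, and extend each $Q_k$ by zeros. This linear program has the gap function

$$\sum_j\psi(x_j)+N\sum_i\psi\big(1+H_i(x-e)/\sqrt N\big).$$

As $N\to\infty$, it tends to $\Delta$ together with two derivatives, uniformly on compact sets.

For large $N$, the proofs above give (10) with $r$ and $C$ independent of $N$. By induction on $k$, the $x$-part of the $k$th iterate tends to the $k$th iterate for the quadratic program. The latter iterates therefore satisfy (10) and have bounded $\Delta$. As in Lemma 4, every accumulation point is $x^*$. □

## 4 Examples

We say that a finite sequence of matrices *fails* from $x^0$ if the iterates are positive until one of them has a negative component. The same sequence then fails from all nearby points. It can be made infinite by repeating its last matrix.

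The examples are based on the problem

$$\min\ u_1+u_2\quad\text{subject to}\quad u\ge0,\qquad\gamma=1. \tag{20}$$

Here $\Delta(u)=\psi(u_1)+\psi(u_2)$ and $\delta(u)=\|e-u\|$. A step with $Q=0$ sends $u_j$ to $1-(1-u_j)^2$, so it fails if some $u_j>2$.

The same step sends $(1+t,1)$ to $(1-t^2,1)$. Letting $t\uparrow1$ shows that the gap can become arbitrarily large in a run covered by Theorem 11.

We first show that the entries $1-\log2$ and $1$ of Table 1 are sharp.

**Proposition 13** *Let $\alpha^0\ge0$, $\gamma>0$ and $\epsilon>0$ be given. There is a linear program with feasible region $\{x\ge0\mid x_1+x_2=2\}$, and a point $x^0>0$ in it with $\Delta(x^0)<1-\log2+\epsilon$ and $\delta(x^0)<1+\epsilon$, from which the first full step of IPP fails.*

**Proof**

Take $c=(L\gamma,0)$ and write $x_1=s/L$. Up to a constant, $f=\psi(s)-\log(1-s/(2L))$. The regularization in the variable $s$ is $2\alpha^0/(\gamma L^2)$.

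Start at $s=2+\epsilon/2$ and let $L\to\infty$. The gap tends to $\omega(1+\epsilon/2)$ and the decrement tends to $1+\epsilon/2$. The next value of $s$ tends to $1-(1+\epsilon/2)^2<0$. □

The other three entries require moving the gap from one variable to another. For problem (20), let $F$ be the set of points from which some finite nonincreasing sequence fails. Let $F'$ be the set of points from which some finite sequence fails.

**Lemma 14** *If $u'\in F$ and $\Delta(u)>\Delta(u')$, then $u\in F$. The same holds for $F'$.*

**Proof**

Suppose first that $\Delta$ has a negative derivative in the direction $h:=u'-u$ at every point of the segment $[u,u']$. Fix a sequence that fails on a neighborhood $U$ of $u'$.

The solution of $\dot w=-hh^t\nabla\Delta(w)$ with $w(0)=u$ follows the segment and reaches $u'$ at a finite time $T$. Replace $hh^t$ by $P:=hh^t+\epsilon I$. For small $\epsilon>0$, the solution at time $T$ still lies in $U$.

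A step of FS with $Q=(N/T)P^{-1}$ equals $-(T/N)P\nabla\Delta+O(N^{-2})$, uniformly on compact subsets of the positive quadrant. By the convergence of Euler's method, $N$ such steps stay positive and end in $U$ when $N$ is large. For large $N$, this $Q$ also dominates the first matrix of the fixed sequence. Joining the two sequences proves the claim in this case.

For the general case, note that $u'\ne e$, because $e$ is a fixed point. The coordinates $\operatorname{sign}(u_j-1)\sqrt{\psi(u_j)}$ map the positive quadrant diffeomorphically onto the plane and turn $\Delta$ into the squared norm. A spiral in these coordinates gives a smooth curve from $u$ to $u'$ along which $\Delta$ has a negative derivative. Each segment of a sufficiently fine inscribed polygon satisfies the condition of the first case. We apply that case to the segments in reverse order. □

The next lemma replaces general matrices by diagonal ones.

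**Lemma 15** *Suppose $Q_0,\ldots,Q_N$ fails from $u$ in problem (20). Then there is a linear program, and a starting point with gap and decrement arbitrarily close to $\Delta(u)$ and $\delta(u)$, from which a sequence of positive definite diagonal matrices fails. This sequence is nonincreasing if the $Q_k$ are. If $Q_k=\alpha^kww^t$ for one vector $w$ and positive $\alpha^k$, then three variables and the matrices $\alpha^kI$ suffice.*

**Proof**

Write $Q_k=\sum_{i=1}^md_{ki}w_iw_i^t$ with fixed vectors $w_i$ and weights $d_{ki}\ge0$. In the nonincreasing case, do this by splitting $Q_N$ and each $Q_k-Q_{k+1}$ into matrices of rank one. Then each $d_{ki}$ is nonincreasing in $k$.

For large $L$, take $\gamma=1$ and consider

$$\min\ L(x_1+x_2)\quad\text{subject to}\quad x_{2+i}=L+L\langle w_i,(x_1,x_2)\rangle\ \ (1\le i\le m),\quad x\ge0.$$

In the coordinates $u=L(x_1,x_2)$, its barrier function is, up to a constant,

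$$\psi(u_1)+\psi(u_2)-\sum_i\log(1+\langle w_i,u\rangle/L).$$

As $L\to\infty$, this convex function tends to the gap function of (20), with two derivatives and uniformly on compact sets. Hence it has a minimizer for large $L$, and its minimum tends to zero.

In the same coordinates, the matrix $diag(0,0,d_{k1},\ldots,d_{km})+I/L$ acts as $Q_k+O(1/L)$. Only finitely many steps are involved, so the failure persists for large $L$. For the last claim, take $m=1$ and $w_1=w$. Then $\alpha^kI$ acts as $Q_k+O(1/L^2)$. □

**Theorem 16** *Let $\epsilon>0$.*

*(a) There is a linear program and a point with $\delta(x^0)<\delta_*+\epsilon$ from which a nonincreasing sequence of positive definite diagonal matrices fails.*

*(b) There is a linear program and a point with $\Delta(x^0)<\omega(t_*)+\epsilon$ and $\delta(x^0)<t_*^2+\epsilon$ from which a bounded sequence of positive definite diagonal matrices fails.*

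**Proof**

By Lemma 15 it suffices to work with problem (20).

(a) The set $F$ contains $(s,1)$ for every $s>2$. By Lemma 14, it contains every point with $\Delta>1-\log2$. In particular it contains $(1-\delta,1)$ for $\delta_*<\delta<1$, and this point has decrement $\delta$.

(b) Let $t$ be the least number in $[t_*,1]$ such that $F'$ contains $\{\Delta>\omega(t)\}$. It exists by the proof of (a). Suppose that $t>t_*$. By (12), $\psi(1-s^2)>\omega(t)$ for $s$ slightly less than $t$. Hence $(1-s^2,1)\in F'$.

A step with $Q=0$ leads to this point from $(1+s,1)$, so $(1+s,1)\in F'$. By Lemma 14, $F'$ then contains $\{\Delta>\omega(s)\}$, which contradicts the choice of $t$.

Thus $t=t_*$. Since $\psi(1-t_*^2)=\omega(t_*)$, we may start at $(1-\delta,1)$ with $\delta$ slightly greater than $t_*^2$. □

Finally, we show that both losses occur with the scalar weights of IPP. Decreasing weights can destroy the classical region $\delta<1$, and Theorem 11 fails without monotonicity.

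**Proposition 17** *There are linear programs with three variables and one equality constraint on which full steps with positive scalar weights fail*

*(a) from a point with $\delta(x^0)<0.922$, with nonincreasing weights;*

*(b) from a point with $\Delta(x^0)<0.288$, with weights that rise once and fall once.*

**Proof**

In problem (20), let $u=(0.0784,1)$, so that $\delta(u)=0.9216$. Consider the line $u+s(1,6)$. At $s=1/6$ the derivative of $\Delta$ along it is

$$4-\frac1{0.0784+1/6}<0.$$

The minimizer on the line therefore has second component greater than $2$. By Theorem 5, Newton's method on the line converges from $u$. After finitely many steps it reaches a point with second component greater than $2$.

Let $w=(6,-1)$. As $\alpha\to\infty$, steps with $Q=\alpha ww^t$ tend to these Newton steps. So finitely many steps with one large weight, followed by a step with weight zero, fail from $u$. This is the sequence for (a).

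For (b), put in front a step with weight zero from $(1.96,1)$. This step ends at $u$, and the starting gap is $\omega(0.96)<0.2871$.

By continuity, the zero weights can be replaced by small positive ones. Lemma 15 completes the proof. □

## 5 Summary

For a fixed barrier parameter, IPP can dispense with its line search as soon as the barrier function is less than $(1-\log2)\gamma$ above its minimum. This holds for all nonincreasing proximal weights, however large, and the constant cannot be improved. Table 1 gives the exact thresholds for three classes of matrix regularization. Convergence below these thresholds extends to convex quadratic programs.

Three entries of the table are proved sharp for diagonal matrices only, and we have not determined their scalar counterparts. For nonincreasing scalar weights, the threshold in the decrement lies between $0.5936$ and $0.922$. For arbitrary bounded scalar weights, the threshold in the gap lies between $0.1627$ and $0.288$, and the threshold in the decrement lies between $0.4675$ and $0.922$.
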